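\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}

\title{Recursively Trained Gaussian Mixtures: Exact Collapse Rates,\\ Uniform Stability, and a Sharp Entropy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model that is repeatedly refitted to its own samples can degenerate, a failure known as model collapse. Keeping all earlier data prevents this in smooth families with nonsingular Fisher information, but that theory excludes mixtures with surplus components. We treat Gaussian mixtures with any number $K$ of components in any dimension $d$, fitted by the Expectation-Maximization (EM) algorithm. If each generation sees only $n$ samples of its predecessor, the model contracts to a point, and its mean squared Wasserstein distance from that point shrinks by exactly $1-1/n$ per generation. If data accumulate and covariances are bounded below, warm-started EM keeps the squared Hellinger error of all generations simultaneously at $\tilde O(Kd^2/n)$, up to the likelihood deficit of the first fit. This follows from a theorem for arbitrary density classes that needs no smoothness or identifiability: if the classical entropy bound gives rate $\eps(n)$ for one maximum likelihood fit, then every generation has error $O(\sum_j\eps(2^jn))$. The sum cannot be improved in general. Among the rates $(\log n)^{-\gamma}$, collapse is excluded precisely when $\gamma>1$.
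\end{abstract}

\section{Introduction}

Model collapse was brought to wide attention by \citet{shumailov} and \citet{alemohammad}. The standard illustration is a single Gaussian. Estimate its mean and variance from $n$ points, draw $n$ new points from the estimate, and repeat. If the new points \emph{replace} the old ones, the expected variance is multiplied by $1-1/n$ in every round, and the model shrinks to a point. If the points \emph{accumulate}, the picture changes. Although the share of real data tends to zero, the mean squared error of the estimated mean never exceeds $\pi^2/6$ times its first value \citep{gerstgrasser,kazdan,dey}.

Both calculations rely on an explicit estimator. Models with latent variables rarely have one, and the Gaussian mixture, one of the test cases of \citet{shumailov}, already shows the difficulty. It is fitted by the EM algorithm \citep{dempster}, which may stop far from a global optimum. It is also commonly \emph{overspecified}, with more components than the data require. The Fisher information is then singular, parameter estimates converge more slowly than $n^{-1/2}$ \citep{ho,dwivedi}, and one generation cannot be linearized around the previous one.

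In this work, we analyze both training schemes for general Gaussian mixtures. Under replacement, we compute the mean squared rate of collapse exactly. It does not depend on the number of components, on the initialization, or on when EM is stopped. Under accumulation, we show that infinitely many generations together obey the same error bound as the first, up to a constant factor. No global optimization is needed after the first fit.

The closest result is due to \citet{barzilai}. They proved that iterated maximum likelihood with accumulation stays accurate in smooth parametric families with positive definite Fisher information, provided that $n$ exceeds a polylogarithmic function of the number of generations. They also built families in which one fit is consistent and yet the iteration collapses. This leaves open everything in between, including singular and nonparametric models. We show that an entropy condition alone suffices, with no restriction on the number of generations, and we locate the rate at which it stops being sufficient.

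\paragraph{Notation.}
Vectors and matrices are set in bold. For nonnegative integrable functions on a $\sigma$-finite measure space, $h(p,q):=\|\sqrt p-\sqrt q\|_{L^2}$ is the Hellinger distance; for densities it dominates the total variation distance. Densities are finite everywhere, and we use the same letter for a law and its density. We write $W_2$ for the quadratic Wasserstein distance and $e_j(\bV)$ for the $j$th elementary symmetric polynomial in the eigenvalues of $\bV$. The letters $c,C$ stand for positive absolute constants, and $c_\gamma,C_\gamma$ for constants depending only on $\gamma$. Their values may differ between occurrences.

\section{Related Work}

For replacement, \citet{shumailov} and \citet{alemohammad} proved the collapse of a single Gaussian. \citet{suresh} obtained rates for discrete distributions, for a Gaussian, and for a symmetric univariate two-component mixture fitted by an approximation to maximum likelihood. \citet{bertrand} proved local stability when every generation is trained on a sufficiently large proportion of real data.

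For accumulation, \citet{gerstgrasser} found the factor $\pi^2/6$ in linear regression, \citet{kazdan} treated Gaussian estimation, and \citet{dey} showed that the factor persists asymptotically in exponential families. \citet{turgeman} gave a criterion for consistent estimation of a single Gaussian when later batches contain a varying fraction of fresh real data. In our setting no real data arrive after the first batch, so the aim is to retain the accuracy of the first fit. Our counterexample, like those of \citet{barzilai}, exploits overfitting. Its new feature is a controlled entropy, which makes it match the upper bound.

Several of our tools are known. Hellinger rates for a single maximum likelihood fit were derived from bracketing entropy by \citet{wong}, among others. Versions for dependent data appear in \citet{vandegeer} and, for finite classes, in \citet{agarwal}. Lemma~\ref{lem:lr} is a variant of these inequalities, and we prove it in the form that we need. Lemma~\ref{lem:ascent} is the fact from online learning that following the leader has nonnegative regret \citep[cf.][]{gofer}. That an M-step reproduces the first two sample moments is classical. \citet{dwivedi} and \citet{bolatov} use it for overspecified two-component mixtures to express the variance through the location, which confines the EM iterates to a hypersurface. We apply the same constraint from one generation to the next. The determinant identity in the proof of Theorem~\ref{thm:replace} goes back to Wilks \citep[see][]{vaart}.

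\section{Main results}\label{sec:main}

Let $p_0$ be the law of the real data, and fix positive integers $n_0,n_1,\ldots$ Batch $t$ consists of $n_t$ points that, given the past, are independent draws from $p_t$. Under \emph{replacement}, $p_{t+1}$ is fitted to batch $t$. Under \emph{accumulation}, it is fitted to the pool of all $N_t:=n_0+\dots+n_t$ points drawn so far. The fitting procedure may be randomized.

We first describe what EM can return. Given $\bx_1,\ldots,\bx_N\in\R^d$ and responsibilities $r_{ik}\ge0$ with $\sum_{k=1}^Kr_{ik}=1$, put
\[
w_k=\frac1N\sum_ir_{ik},\qquad
\bmu_k=\frac{\sum_ir_{ik}\bx_i}{Nw_k},\qquad
\bS_k=\frac{\sum_ir_{ik}(\bx_i-\bmu_k)(\bx_i-\bmu_k)^\top}{Nw_k},
\]
dropping components with $w_k=0$. According to the covariance type, let $\bSig_k$ be $\bS_k$ (full), $\sum_lw_l\bS_l$ (tied), the diagonal part of $\bS_k$ (diagonal), or $(\tr\bS_k/d)\bI$ (spherical). Then raise every eigenvalue below a fixed \emph{floor} $\lambda\ge0$ to $\lambda$. We call $\sum_kw_k\mathcal N(\bmu_k,\bSig_k)$ an \emph{M-step fit}. Singular components are allowed when $\lambda=0$. Every run of EM with at least one iteration returns an M-step fit. A global likelihood maximizer is also one, because it is a fixed point of EM.

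Our first result gives the rate of collapse under replacement. Let $\bmm_t$ and $\bV_t$ be the mean and covariance of $p_t$.

\begin{theorem}\label{thm:replace}
Under replacement, suppose that $p_0$ has a finite second moment, that $\sum_t1/n_t=\infty$, and that every $p_{t+1}$ is an M-step fit with $\lambda=0$. Then $p_t$ converges almost surely in $W_2$ to a random point mass $p_\infty$, and for every $t$,
\[
\E W_2^2(p_t,p_\infty)=2\tr\bV_0\prod_{s<t}\Big(1-\frac1{n_s}\Big).
\]
For full or tied covariances and $1\le j\le d$, we also have
\[
\E e_j(\bV_t)=e_j(\bV_0)\prod_{s<t}\prod_{i=1}^j\Big(1-\frac i{n_s}\Big).
\]
\end{theorem}

For $n_t\equiv n$, the second formula and Jensen's inequality bound the expected $j$th largest eigenvalue of $\bV_t$ by $e_j(\bV_0)^{1/j}e^{-(j+1)t/(2n)}$. Thus the thinnest direction contracts on a time scale of at most $2n/d$ generations.

We turn to accumulation. Let $\ell_s(p)$ be the log-likelihood of $p$ on batch $s$, and let $L_t:=\ell_0+\dots+\ell_t$. We ask only that each model fit the current pool at least as well as its predecessor does:
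\begin{equation}\label{eq:ascent}
L_t(p_{t+1})\ge L_t(p_t)\qquad\text{for all }t\ge1.
\end{equation}
Global maximum likelihood satisfies \eqref{eq:ascent}. So does EM started at $p_t$ and stopped at any time, since eigenvalue clipping is the exact M-step under the constraint $\bSig_k\succeq\lambda\bI$ \citep[cf.][]{ingrassia}. The first fit is arbitrary, and it enters through its \emph{deficit}
\[
\Delta:=\max\{0,\ \ell_0(p_0)-\ell_0(p_1)\}.
\]
If $p_0$ lies in the model and $p_1$ is a global maximizer, then $\Delta=0$.

\begin{theorem}\label{thm:gmm}
Under accumulation, let $p_0$ be any density on $\R^d$ with a finite second moment. Suppose that every $p_{t+1}$ is an M-step fit with at most $K$ components and floor $\lambda>0$, and that \eqref{eq:ascent} holds. Fix $\delta\in(0,1)$ and put $A:=2Kd(1+\tr\bV_0/\lambda)/\delta$. With probability at least $1-\delta$,
\[
\sup_{t\ge1}h^2(p_t,p_0)\le C\,\frac{Kd^2\log(An_0)+\Delta}{n_0},
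\]
and there is a density $p_\infty$ with $h^2(p_{t+1},p_\infty)\le C\big(Kd^2\log(AN_t)+\Delta\big)/N_t$ for all $t$.
\end{theorem}

The theorem assumes no separation, no lower bound on the weights, and no knowledge of the true number of components. The synthetic batches may have any sizes. Up to logarithms, $Kd^2/n_0$ is the minimax rate for learning such a mixture once from real data \citep{ashtiani}.

Theorem~\ref{thm:gmm} is a consequence of a statement about arbitrary classes. An \emph{upper $u$-net} of a class $\F$ of densities is a set of integrable functions that contains, for each $p\in\F$, some $v$ with $v\ge p$ everywhere and $h(p,v)\le u$. Let $H(u,\F)$ be the logarithm of the least size of such a net. It is at most the usual Hellinger bracketing entropy. Given classes $\F_1\subseteq\F_2\subseteq\cdots$, which may all coincide, we call $\eps:\mathbb N\to(0,1]$ a \emph{rate} if
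\begin{equation}\label{eq:rate}
\int_{\eps(N)^2/4}^{\eps(N)}\sqrt{H(u,\F_N)}\,du\le\sqrt N\,\eps(N)^2\qquad\text{whenever }\eps(N)<1.
\end{equation}
Up to constants, this is the condition of \citet{wong} for a single fit to $N$ independent points.

\begin{theorem}\label{thm:general}
Under accumulation, let $p_0$ be any density, let $\eps$ be a rate for $(\F_N)$, and assume \eqref{eq:ascent}. Fix $\delta\in(0,1)$ and put $j_t:=\lceil\log_2(N_t/n_0)\rceil$. Outside an event of probability at most $\delta$, the following hold whenever $\Delta<\infty$ and $p_{t+1}\in\F_{N_t}$ for all $t$.
\begin{enumerate}
\item For all $t\ge0$,
\[
h(p_{t+1},p_0)\le C\sum_{j=0}^{j_t}\eps(2^jn_0)+C\sqrt{\frac{\Delta+\log(4/\delta)}{n_0}}.
\]
\item If $\sum_j\eps(2^jn_0)<\infty$, there is a density $p_\infty$ such that for all $t\ge0$,
\[
h(p_{t+1},p_\infty)\le C\sum_{j\ge j_t}\eps(2^jn_0)+C\sqrt{\frac{\Delta+j_t+\log(4/\delta)}{N_t}}.
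\]
\end{enumerate}
Suppose instead that batch $0$ is an arbitrary fixed data set, that $\F_N\equiv\F$, and that $p_1$ maximizes $\ell_0$ over $\F$ with a finite value. Then the same conclusions hold, with $\Delta=0$, for the sequence $p_1,p_2,\ldots$ and the batch sizes $n_1,n_2,\ldots$
\end{theorem}

For a polynomial rate the sum is geometric, so recursion costs only a constant factor. For example, if $H(u,\F)=O(u^{-r})$ with $r<2$, as for smooth or bounded monotone densities on an interval, all generations keep the rate $n_0^{-1/(2+r)}$. The last assertion says that, however badly the model is specified, later generations stay near the first maximum likelihood fit.

For $\eps(N)\asymp(\log N)^{-\gamma}$, the full sum has order $(\log n_0)^{1-\gamma}$ if $\gamma>1$ and diverges if $\gamma\le1$. Both effects are real.

\begin{theorem}\label{thm:lower}
For every $\gamma\ge1$ there are a class $\F$ and a density $p_0\in\F$ with the following properties. The class is compact in the supremum norm, is bounded away from zero, and has a rate $\eps(N)\le C_\gamma(\log N)^{-\gamma}$ for $N\ge2$. Under accumulation with $n_t\equiv n\ge C_\gamma$, if every $p_{t+1}$ maximizes $L_t$ over $\F$, then with probability at least $1-1/n$,
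\[
h(p_1,p_0)\le C_\gamma(\log n)^{-\gamma}\qquad\text{and}\qquad
\max_{t\le Cn^3}h(p_t,p_0)\ge c_\gamma(\log n)^{1-\gamma}.
\]
\end{theorem}

At $\gamma=1$ a single fit is consistent, but the recursion reaches a constant error however large $n$ is. The same class has a rate of order at most $(\log N)^{-\gamma}$ for every $\gamma<1$. Hence a rate of this order excludes collapse if and only if $\gamma>1$.

The upper bounds do not track parameters. Condition \eqref{eq:ascent} implies that the newest model explains the whole pool as well as the models that actually generated it, up to $\Delta$. A class of small entropy can do this only if the newest model is close to its predecessors on average. The running average of the models therefore moves by about $\eps(N)$ while the pool doubles from $N$ to $2N$, and summing over doublings gives Theorem~\ref{thm:general}.

Section~\ref{sec:stability} develops these steps, and Section~\ref{sec:proofs} proves the four theorems. Appendix~\ref{app} contains the deferred proofs.

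\section{Stability in Hellinger distance}\label{sec:stability}

\subsection{Deterministic Analysis}

\paragraph{Moments of an M-step fit.}
Whatever the responsibilities, the spread of the centers and the spread within components add up to a quantity fixed by the data.

\begin{lemma}\label{lem:moments}
Let the data have mean $\bar\bx$ and covariance $\hat\bS=\frac1N\sum_i(\bx_i-\bar\bx)(\bx_i-\bar\bx)^\top$. An M-step fit has mean $\bar\bx$, and its covariance $\bV$ satisfies $\tr\hat\bS\le\tr\bV\le\tr\hat\bS+\lambda d$. For full or tied covariances with $\lambda=0$, we have $\bV=\hat\bS$.
\end{lemma}
\begin{proof}
Since $\sum_kr_{ik}=1$, we have $\sum_kw_k\bmu_k=\bar\bx$ and $\hat\bS=\sum_kw_k[\bS_k+(\bmu_k-\bar\bx)(\bmu_k-\bar\bx)^\top]$. The same expression with $\bSig_k$ in place of $\bS_k$ equals $\bV$. Tying preserves $\sum_kw_k\bS_k$, and the diagonal and spherical types preserve its trace. The floor adds between $0$ and $\lambda d$ to the trace.
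\end{proof}

\paragraph{Comparison with the generating models.}
No single density generated the pool. The next lemma replaces the usual comparison of the fitted likelihood with the true one.

\begin{lemma}\label{lem:ascent}
Under \eqref{eq:ascent}, $L_t(p_{t+1})\ge\ell_0(p_1)+\sum_{s=1}^t\ell_s(p_s)$ for all $t\ge0$. Consequently,
\begin{equation}\label{eq:key}
\sum_{s=0}^t\big[\ell_s(p_s)-\ell_s(p_{t+1})\big]\le\Delta\qquad\text{for all }t\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is an equality for $t=0$. It follows for $t\ge1$ by induction, since $L_t(p_{t+1})\ge L_t(p_t)=L_{t-1}(p_t)+\ell_t(p_t)$. For \eqref{eq:key}, use $\ell_0(p_1)\ge\ell_0(p_0)-\Delta$.
\end{proof}

\paragraph{Length of the averaged trajectory.}
Closeness to the past on average says little about $p_0$ directly, because the weight of $p_0$ vanishes. It does control the speed of the running average.

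\begin{lemma}\label{lem:length}
Let $r_j\ge0$, and suppose that $\frac1{N_t}\sum_{s=0}^tn_sh^2(p_s,p_{t+1})\le r_{j_t}^2$ for all $t\ge0$. Then $h(p_{t+1},p_0)\le3\sum_{j\le j_t}r_j$. If $\sum_jr_j<\infty$, there is a density $p_\infty$ with $h(p_{t+1},p_\infty)\le3\sum_{j\ge j_t}r_j$.
\end{lemma}
\begin{proof}
Work in $L^2$ with $f_t:=\sqrt{p_t}$ and $\bar f_t:=\frac1{N_t}\sum_{s\le t}n_sf_s$. Jensen's inequality gives $\|f_{t+1}-\bar f_t\|\le r_{j_t}$. Hence
\[
\|\bar f_{t+1}-\bar f_t\|=\frac{n_{t+1}}{N_{t+1}}\|f_{t+1}-\bar f_t\|\le\frac{n_{t+1}}{N_{t+1}}\,r_{j_t}.
\]
Fix $j$ and put $M=2^jn_0$. The times with $j_t=j$, if any, form an interval $[t_1,t_2]$ on which $M/2<N_t\le M$. Bounding the last term by $1$, we get
\[
\sum_{t=t_1}^{t_2}\frac{n_{t+1}}{N_{t+1}}\le\frac{N_{t_2}-N_{t_1}}{M/2}+1\le2.
\]
So these times contribute at most $2r_j$ to the length of the path $(\bar f_t)$. The first claim follows because $\bar f_0=f_0$. If $\sum_jr_j<\infty$, then $\bar f_t$ has a limit $f_\infty$, and $\|f_{t+1}-f_\infty\|\le r_{j_t}+2\sum_{j\ge j_t}r_j$. As a limit of the $f_t$, the function $f_\infty$ is nonnegative and has norm one. Take $p_\infty=f_\infty^2$.
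\end{proof}

\subsection{Finite-Sample Analysis}

To pass from \eqref{eq:key} to the hypothesis of Lemma~\ref{lem:length}, we need a likelihood ratio inequality in which the sampling density changes adaptively. That density need not belong to the class.

\begin{lemma}\label{lem:lr}
Let $X_1,X_2,\ldots$ be adapted to a filtration, and let $q_i$ be the conditional density of $X_i$ given the past. Let $\eps$ be a rate for $(\F_N)$, and fix $N$ and $x\ge1$. With probability at least $1-2e^{-x}$, for all $N'\le N$ and all $p\in\F_N$,
\[
\sum_{i\le N'}h^2(q_i,p)\le32\max\Big\{0,\ \sum_{i\le N'}\log\frac{q_i(X_i)}{p(X_i)}\Big\}+C\big(N\eps(N)^2+x\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:lr}. For mixtures we combine it with the following standard type of entropy estimate, proved in Appendix~\ref{app:entropy}.

\begin{lemma}\label{lem:entropy}
For $R^2\ge\lambda>0$, let $\mathcal G(R)$ be the class of Gaussian mixtures on $\R^d$ with at most $K$ components, $\|\bmu_k\|\le R$, and $\lambda\bI\preceq\bSig_k\preceq R^2\bI$. For $0<u\le1$,
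\[
H(u,\mathcal G(R))\le CKd^2\log\frac{2KdR^2}{\lambda u}.
\]
\end{lemma}

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:replace}}
\begin{proof}
Write $\E_t$ for expectation given the past up to and including $p_t$. By Lemma~\ref{lem:moments},
\[
\E_t\bmm_{t+1}=\bmm_t,\qquad
\E_t\|\bmm_{t+1}-\bmm_t\|^2=\frac{\tr\bV_t}{n_t},\qquad
\E_t\tr\bV_{t+1}=\Big(1-\frac1{n_t}\Big)\tr\bV_t.
\]
Thus $v_t:=\E\tr\bV_t=\tr\bV_0\prod_{s<t}(1-1/n_s)$ tends to zero, and the nonnegative supermartingale $\tr\bV_t$ tends to zero almost surely. The increments of the martingale $\bmm_t$ have second moments $v_t/n_t=v_t-v_{t+1}$. It therefore converges almost surely and in $L^2$ to some $\bmm_\infty$, with $\E\|\bmm_\infty-\bmm_t\|^2=v_t$. Let $p_\infty$ be the point mass at $\bmm_\infty$. The first claim follows from $W_2^2(p_t,p_\infty)=\tr\bV_t+\|\bmm_t-\bmm_\infty\|^2$.

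For the second claim, recall that $e_j$ is the sum of the principal $j\times j$ minors. Fix $j$ coordinates, and let $\bV'_t$ be the corresponding submatrix of $\bV_t$. Put $n=n_t$. Let $\mathbf Y_i\in\R^{j+1}$ consist of a $1$ followed by these coordinates of the $i$th point of batch $t$. By Lemma~\ref{lem:moments}, a Schur complement, and the Cauchy--Binet formula,
\[
\det\bV'_{t+1}=\det\Big(\frac1n\sum_i\mathbf Y_i\mathbf Y_i^\top\Big)=n^{-j-1}\sum_{|I|=j+1}\big[\det(\mathbf Y_i)_{i\in I}\big]^2.
\]
Expand each squared determinant over pairs of permutations and use independence. Its conditional mean is $(j+1)!\det\E_t[\mathbf Y_1\mathbf Y_1^\top]=(j+1)!\det\bV'_t$. There are $\binom n{j+1}$ terms, so $\E_t\det\bV'_{t+1}=\det\bV'_t\prod_{i=1}^j(1-i/n)$. Sum over the choices of coordinates and iterate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Number the points in the order in which they are drawn, so that $q_i=p_s$ when point $i$ is in batch $s$. For each $j\ge0$, apply Lemma~\ref{lem:lr} with $N=M_j:=2^jn_0$ and $x=x_j:=\log(4/\delta)+j$. The total failure probability is at most $\sum_j2e^{-x_j}\le\delta$.

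Outside the failure event, fix $t$ and let $j=j_t$. Then $M_j/2<N_t\le M_j$ and $p_{t+1}\in\F_{M_j}$. Taking $N'=N_t$ and $p=p_{t+1}$ and using \eqref{eq:key}, we obtain
\[
\sum_{s\le t}n_sh^2(p_s,p_{t+1})\le32\Delta+C\big(M_j\eps(M_j)^2+x_j\big).
\]
So Lemma~\ref{lem:length} applies with $r_j=C\eps(M_j)+C\sqrt{(\Delta+x_j)/M_j}$. Both parts follow, since for every $i$,
\[
\sum_{j\ge i}\sqrt{\frac{\Delta+x_j}{M_j}}\le C\sqrt{\frac{\Delta+x_i}{M_i}}.
\]

For the last assertion, note that \eqref{eq:ascent} was used only through \eqref{eq:key}. If $p_1$ maximizes $\ell_0$, then $\ell_0(p_{t+1})\le\ell_0(p_1)$, and the first claim of Lemma~\ref{lem:ascent} gives $\sum_{s=1}^t[\ell_s(p_s)-\ell_s(p_{t+1})]\le0$. This is \eqref{eq:key} for the shifted sequence with $\Delta=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gmm}}
\begin{proof}
The model places no upper bound on means or covariances, so its entropy is infinite. We use Lemma~\ref{lem:moments} to confine the fits to a class of polynomial size.

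By translation, assume $\bmm_0=\mathbf0$. Put $B:=\tr\bV_0+\lambda d$ and $Q_t:=\frac1{N_t}\sum_{i\le N_t}\|\bX_i\|^2$. By Lemma~\ref{lem:moments}, the second moment of $p_{t+1}$ is at most $Q_t+\lambda d$. Hence $\E Q_{t+1}\le\E Q_t+\lambda d$, and $\E Q_t\le\tr\bV_0+t\lambda d\le N_tB$. Let $R_N^2:=4N^4B/\delta$. By Markov's inequality,
\[
\Pr\big[N_tQ_t>R_{N_t}^2\text{ for some }t\big]\le\sum_t\frac{\delta}{4N_t^2}\le\frac\delta2.
\]
Outside this event, all points of pool $t$ have norm at most $R_{N_t}$. Their weighted means obey the same bound, and their weighted covariances are at most $R_{N_t}^2\bI$. Therefore $p_{t+1}\in\F_{N_t}$ for all $t$, where $\F_N:=\mathcal G(R_N)$.

Lemma~\ref{lem:entropy} gives $H(1/(4N),\F_N)\le CKd^2\log(AN)$, and we may take $C\ge2$. Put
\[
\eps(N):=\min\Big\{1,\sqrt{CKd^2\log(AN)/N}\Big\}.
\]
Then $\eps(N)^2\ge1/N$, so the integral in \eqref{eq:rate} is at most $\eps(N)\sqrt{H(1/(4N),\F_N)}$. Thus $\eps$ is a rate. It satisfies $\sum_{j\ge0}\eps(2^jM)\le C\sqrt{Kd^2\log(AM)/M}$ for every $M$. Since $p_1>0$, we have $\Delta<\infty$. Now apply Theorem~\ref{thm:general} with $\delta/2$, using $N_t\le2^{j_t}n_0<2N_t$.
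\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Each observation will consist of a coin and a point of $[0,1)$. A density can gain likelihood by overfitting the second coordinate with a fine oscillation. As the pool grows, only finer oscillations remain profitable, and we attach a slightly larger coin bias to each finer scale.

\paragraph{The class.}
Equip $\{-1,1\}\times[0,1)$ with the product of counting and Lebesgue measure. Put
\[
b:=8\gamma+12,\qquad\kappa:=\frac1{4(b+5)},\qquad a_m:=2^{-\gamma m}.
\]
For $j\ge2$, let $m(j):=\lfloor\log_2j\rfloor$. Let $\mathcal S_j$ be the set of the $2^{2^j}$ functions that equal $+1$ on one half and $-1$ on the other half of every dyadic interval of length $2^{-j}$. The densities of \emph{level} $j$ are
\[
p(y,z)=\frac{1+\xi_jy}2\big(1+a_{m(j)}^2\sigma(z)\big),\qquad
\sigma\in\mathcal S_j,\qquad \xi_j:=\kappa a_{m(j)}\big(j-2^{m(j)}\big)\in[0,\kappa].
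\]
The densities of level $\infty$ are $(1+\xi y)/2$ with $\xi\in[0,\kappa]$. Let $\F$ consist of all levels, and let $p_0\equiv1/2$. Write $\xi(p)$ for the mean of the coin under $p$.

Every member of $\F$ exceeds $1/4$. Each finite level is a finite set and $a_m\to0$, so $\F$ is compact in the supremum norm and maximizers exist. Functions from different $\mathcal S_j$ are orthogonal to each other and to constants.

Let $(Y_i,Z_i)$ be the $i$th point drawn, let $\E_{i-1}$ denote expectation given the past, and put $J(N):=\lceil\log_2N\rceil+6$. The next lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:events}
The class $\F$ has a rate $\eps(N)\le C_\gamma(\log N)^{-\gamma}$. Moreover, for large $n$, with probability at least $1-1/(2n)$ the following hold for all $N\ge n$:
\begin{enumerate}
\item $\big|\frac1N\sum_{i\le N}(Y_i-\E_{i-1}Y_i)\big|\le N^{-1/3}$;
\item $\frac1N\sum_{i\le N}\big(\sigma(Z_i)-\E_{i-1}\sigma(Z_i)\big)\le\sqrt{2^{j+1}/N}+N^{-1/3}$ for all $j\ge2$ and $\sigma\in\mathcal S_j$;
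\item for each $j\ge J(N)$, some $\sigma\in\mathcal S_j$ has $\frac1N\sum_{i\le N}\sigma(Z_i)\ge15/16$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound on $h(p_1,p_0)$ is Theorem~\ref{thm:general} with $t=0$, $\Delta=0$ and $\delta=1/(2n)$. For the lower bound, we work on the event of Lemma~\ref{lem:events} and take $n$ large in terms of $\gamma$. Choose $m$ with
\[
2^{m-1}<\log_2n+10\le2^m,
\]
and put $a:=a_m\asymp(\log n)^{-\gamma}$ and $D:=\kappa a2^m\asymp(\log n)^{1-\gamma}$.

Since $N_t=(t+1)n$, the integer $J(N_t)$ starts below $2^m$ and increases by at most one per generation. So $J(N_T)=2^{m+1}-1$ for some $T$, and $N_T\le2^{2^{m+1}}\le2^{40}n^4$. We will show that $\xi(p_t)>D/2$ for some $t\le T+1$. This suffices, since $T+1\le2^{40}n^3$ and $h(p_t,p_0)\ge\xi(p_t)/2$.

Suppose that $\xi(p_t)\le D/2$ for all $t\le T+1$. We prove by induction on $t\le T$ that
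\begin{equation}\label{eq:claim}
\text{the level of }p_{t+1}\text{ lies in }\big[J(N_t)-b,\ 2^{m+1}\big).
\end{equation}
Statement \eqref{eq:claim} implies
\begin{equation}\label{eq:bias}
\xi(p_{t+1})\ge\kappa a\big(J(N_t)-b-2^m\big).
\end{equation}
Indeed, for a level of at least $2^m$ this follows from the definition of $\xi_j$, and for a smaller level the right side is negative. At $t=T$, \eqref{eq:bias} gives $\xi(p_{T+1})\ge\kappa a(2^m-1-b)>D/2$, which is the desired contradiction.

Fix $t\le T$, assume \eqref{eq:claim} at all earlier times, and write $N=N_t$, $J=J(N)$ and $\bar Y=\frac1N\sum_{i\le N}Y_i$. Define the \emph{gain} of a density of level $j$ by
\[
g(p):=\frac1N\sum_{i\le N}\log\big(1+a_{m(j)}^2\sigma(Z_i)\big),
\]
with $g(p)=0$ at level $\infty$. Up to a term that does not depend on $p$, the quantity $L_t(p)/N$ equals $g(p)-\kl(\bar Y,\xi(p))$. Here $\kl$ is the Kullback--Leibler divergence between coins with the given means. Comparison with the $\chi^2$-divergence gives $0\le\kl(\bar Y,\xi)\le2(\bar Y-\xi)^2$ for $\xi\in[0,\kappa]$.

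\emph{Step 1: the pooled coin average lags by a bounded number of levels.}
If point $i$ is in batch $s\ge1$, then $N_{s-1}\ge i/2$, and \eqref{eq:bias} gives
\[
\E_{i-1}Y_i\ge\kappa a(\log_2i+5-b-2^m).
\]
This also holds in batch $0$, where the right side is negative. We have $\frac1N\sum_{i\le N}\log_2i\ge\log_2N-2\ge J-9$. Also $0\le\E_{i-1}Y_i\le D/2$ and $N^{-1/3}\le\kappa a$. Part 1 of Lemma~\ref{lem:events} therefore yields
\begin{equation}\label{eq:ybar}
\kappa a\big(\max\{J-2^m,0\}-b-5\big)\le\bar Y\le D-\kappa a.
\end{equation}

\emph{Step 2: the maximizer has gain at least $3a^2/4$.}
As $j$ runs from $\max\{J,2^m\}$ to $2^{m+1}-1$, the means $\xi_j$ run from $\kappa a\max\{J-2^m,0\}$ to $D-\kappa a$ in steps of $\kappa a$. By \eqref{eq:ybar}, one of them is within $\kappa a(b+5)=a/4$ of $\bar Y$. Use part 3 of Lemma~\ref{lem:events} at this level, together with $\log(1+u)\ge u-u^2$ for $|u|\le1/4$. We obtain a density $p$ with
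\[
g(p)-\kl(\bar Y,\xi(p))\ge\tfrac{15}{16}a^2-a^4-\tfrac18a^2\ge\tfrac34a^2.
\]
Since $p_{t+1}$ is a maximizer and $\kl\ge0$, it follows that $g(p_{t+1})\ge3a^2/4$.

\emph{Step 3: levels outside the range \eqref{eq:claim} have gain at most $a^2/2$.}
A level $j\ge2^{m+1}$, finite or not, has gain at most $a_{m+1}^2\le a^2/4$. Now let $j<J-b$, and use $g(p)\le a_{m(j)}^2\frac1N\sum_i\sigma(Z_i)$. By orthogonality, $\E_{i-1}\sigma(Z_i)$ vanishes unless point $i$ was drawn from level $j$, and in that case it is at most $a_{m(j)}^2$.

If $j\ge2^{m-2}$, then $a_{m(j)}^2\le16^\gamma a^2$. Since $N\ge2^{J-7}$, we also have $\sqrt{2^{j+1}/N}\le2^{4-b/2}=16^{-\gamma}/4$. Part 2 of Lemma~\ref{lem:events} gives
\[
g(p)\le16^\gamma a^2\big(16^\gamma a^2+16^{-\gamma}/4+n^{-1/3}\big)\le a^2/2.
\]
If $j<2^{m-2}$, no point was drawn from level $j$, because all earlier models have level at least $J(n)-b\ge2^{m-2}$. Moreover $2^j\le32\sqrt n$. Part 2 gives $g(p)\le8n^{-1/4}+n^{-1/3}\le a^2/2$.

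Steps 2 and 3 prove \eqref{eq:claim}, which completes the induction.
\end{proof}

\section{Conclusion}

For Gaussian mixtures fitted by EM, we determined the mean squared rate of collapse under replacement, and we proved a nearly minimax error bound for all generations at once under accumulation. Overspecification affects neither argument. More generally, when data accumulate, likelihood ascent preserves every polynomial entropy rate, and this protection ends at the rate $1/\log n$.

The results have limits. Theorem~\ref{thm:replace} identifies expectations, and typical trajectories may collapse faster. Theorem~\ref{thm:gmm} carries a logarithmic factor, needs a covariance floor, and covers EM restarted from scratch only when the outcome satisfies \eqref{eq:ascent}. Finally, the threshold is a worst-case statement over classes with a given rate, so a particular class with a slower rate may still be stable.

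\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:lr}}\label{app:lr}

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$. We chain along decreasing envelopes, so that every link is nonpositive and has a sub-Gaussian upper tail \citep{maurer}.

\begin{proof}
Write $\eps=\eps(N)$. Since $h^2\le2$, we may assume $\eps<1$. Let $u_j:=2^{-j}\eps$ and $H_j:=H(u_j,\F_N)$, and let $J$ be the first index with $u_J\le\eps^2$. Then $u_J/2>\eps^2/4$. As $H$ is nonincreasing, \eqref{eq:rate} gives
\begin{equation}\label{eq:dudley}
\sum_{j=0}^Ju_j\sqrt{H_j}\le2\sqrt N\eps^2,\qquad\text{and in particular}\qquad H_0\le4N\eps^2.
\end{equation}
Fix a smallest upper $u_j$-net for each $j$. Given $p$, choose an envelope of $p$ from each net, and let $v_j$ be the pointwise minimum of those chosen at scales $0,\ldots,j$. Then
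\[
v_0\ge\dots\ge v_J\ge p,\qquad h(v_j,p)\le u_j,\qquad h(v_{j-1},v_j)\le u_{j-1}.
\]
As $p$ varies, the pair $(v_{j-1},v_j)$ takes at most $e^{H_0+\dots+H_j}$ values. Define
\[
h_i:=h(q_i,p),\qquad w_{j,i}:=\frac{v_j+q_i}2,\qquad T_{j,i}:=\frac12\log\frac{w_{j,i}(X_i)}{q_i(X_i)}\ge-\frac12\log2.
\]
The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\frac14\log\frac{p(X_i)}{q_i(X_i)}\le T_{J,i}.
\end{equation}
For $w=(v+q)/2$ and $v\ne q$, the ratio $|\sqrt v-\sqrt q|/|\sqrt w-\sqrt q|$ equals $2(\sqrt w+\sqrt q)/(\sqrt v+\sqrt q)$, which lies in $[1,4]$. Hence $h(v,q)/4\le h(w,q)\le h(v,q)$.

\emph{Conditional means.}
We have $\int v_J\le(1+\eps^2)^2\le1+3\eps^2$ and $h^2(v_J,q_i)\ge h_i^2/2-\eps^2$. Using $\log y\le y-1$,
\begin{equation}\label{eq:mean}
\E_{i-1}T_{J,i}\le\int\sqrt{w_{J,i}q_i}-1=-\frac12h^2(w_{J,i},q_i)+\frac14\Big(\int v_J-1\Big)\le-\frac{h_i^2}{64}+2\eps^2.
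\end{equation}

\emph{The coarsest scale.}
For $\beta\in(0,1]$ and $z\ge-\frac12\log2$, we claim that
\[
e^{\beta z}-1-\beta z\le\beta^2(e^z-1)^2.
\]
For $z\ge0$, the left side is at most $\beta^2(e^z-1-z)\le\beta^2(e^z-1)^2/2$. For $z<0$, it is at most $\beta^2z^2/2$, while $|e^z-1|\ge|z|e^z\ge|z|/\sqrt2$. This proves the claim, and therefore
\[
\log\E_{i-1}e^{\beta(T_{0,i}-\E_{i-1}T_{0,i})}\le\beta^2\E_{i-1}(e^{T_{0,i}}-1)^2\le\beta^2h^2(v_0,q_i).
\]
Take $\beta=1/256$, apply Ville's inequality to each possible $v_0$, and use $h^2(v_0,q_i)\le2h_i^2+2\eps^2$. With probability at least $1-e^{-x}$, for all $N'\le N$ and all $p$,
\begin{equation}\label{eq:top}
\sum_{i\le N'}(T_{0,i}-\E_{i-1}T_{0,i})\le\frac1{128}\sum_{i\le N'}h_i^2+N\eps^2+256(H_0+x).
\end{equation}

\emph{The links.}
For $j\ge1$, let $U_{j,i}:=T_{j,i}-T_{j-1,i}\le0$. Then $|U_{j,i}|\le\sqrt{w_{j-1,i}(X_i)/w_{j,i}(X_i)}-1$. Since $q_i\le2w_{j,i}$,
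\[
\E_{i-1}U_{j,i}^2\le2h^2(w_{j-1,i},w_{j,i})\le h^2(v_{j-1},v_j)\le u_{j-1}^2.
\]
From $e^z\le1+z+z^2/2$ for $z\le0$, we get $\log\E_{i-1}e^{\beta(U_{j,i}-\E_{i-1}U_{j,i})}\le\beta^2u_{j-1}^2/2$ for every $\beta>0$. Apply Ville's inequality with the optimal $\beta$, and take a union bound over the pairs $(v_{j-1},v_j)$ and over $j$. With probability at least $1-\sum_{j\ge1}e^{-x-j}\ge1-e^{-x}$, for all $1\le j\le J$, all $N'\le N$ and all $p$,
\[
\sum_{i\le N'}(U_{j,i}-\E_{i-1}U_{j,i})\le u_{j-1}\sqrt{2N(H_0+\dots+H_j+x+j)}.
\]
By \eqref{eq:dudley} and $x\ge1$, the sum of the right sides over $j$ is at most
\begin{equation}\label{eq:links}
\sqrt{2N}\Big(4\sum_{l=0}^Ju_l\sqrt{H_l}+2\eps\sqrt x+4\eps\Big)\le C(N\eps^2+x).
\end{equation}

Finally, $T_{J,i}=T_{0,i}+\sum_{j=1}^JU_{j,i}$. Combining \eqref{eq:dudley}--\eqref{eq:links} gives
\[
\frac14\sum_{i\le N'}\log\frac{p(X_i)}{q_i(X_i)}\le-\frac1{128}\sum_{i\le N'}h_i^2+C(N\eps^2+x),
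\]
and the lemma follows by rearranging.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
\begin{proof}
Rescale so that $\lambda=1$, and put $\eta:=u^2/(6d)$. Take an $\eta$-net of the admissible means, and an $\eta$-net of the admissible covariances in operator norm, both consisting of admissible points. By volume comparison, their sizes can be taken to be at most $(3R/\eta)^d$ and $(3R^2/\eta)^{d(d+1)/2}$.

Let $(\bmu',\bSig')$ be net points within $\eta$ of $(\bmu,\bSig)$. Both matrices dominate $\bI$, so $\bSig\preceq(1+\eta)\bSig'$ and $\bSig'\preceq(1+\eta)\bSig$. Young's inequality gives
\[
(\bx-\bmu')^\top\bSig'^{-1}(\bx-\bmu')\le(1+\eta)^2(\bx-\bmu)^\top\bSig^{-1}(\bx-\bmu)+\eta(1+\eta).
\]
Hence the density of $\mathcal N(\bmu,\bSig)$ is at most $(1+\eta)^{3d/2}e^{\eta/2}\le e^{2d\eta}$ times that of $\mathcal N(\bmu',(1+\eta)^2\bSig')$.

Given $p\in\mathcal G(R)$, replace each component by this upper bound, and round each weight up to a multiple of $\eta/K$. The resulting function satisfies $v\ge p$ and
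\[
h^2(v,p)\le\int(v-p)\le(1+\eta)e^{2d\eta}-1\le6d\eta=u^2.
\]
There are at most $\big[(K/\eta+2)(3R/\eta)^d(3R^2/\eta)^{d(d+1)/2}\big]^K$ such functions.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:events}}\label{app:lower}
\begin{proof}
\emph{The rate.}
Fix $u\in(0,1]$. Suppose that $p$ has level $\infty$, or a level $j$ with $a_{m(j)}^2\le u/4$. Choose $\xi'$ within $u/4$ of $\xi(p)$ from a fixed grid of at most $5/u$ points in $[0,\kappa]$. Then
\[
v:=\tfrac12(1+\xi'y+u/4)(1+u/4)
\]
satisfies $0\le v-p\le9u/16$. Since $p>1/4$ and the space has total measure $2$, we get $h(v,p)\le u$.

Every other density has level $j<2(4/u)^{1/(2\gamma)}$ and serves as its own envelope. Level $j$ has $2^{2^j}$ members, so $H(u,\F)\le\exp(C_\gamma u^{-1/(2\gamma)})$. Thus, if $\eps$ is a sufficiently large multiple of $(\log N)^{-\gamma}$ and $N$ is large, then $H(\eps^2/4,\F)\le\sqrt N\le N\eps^2$. This implies \eqref{eq:rate}. For the finitely many remaining $N$, take $\eps(N)=1$.

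\emph{The three events.}
Fix $N$. By the Azuma--Hoeffding inequality, part 1 fails with probability at most $2e^{-N^{1/3}/2}$, and part 2 fails with probability at most
\[
\sum_{j\ge2}2^{2^j}e^{-2^j-N^{1/3}/2}\le e^{-N^{1/3}/2}.
\]
For part 3, call $i\le N$ a \emph{repeat} if $Z_i$ lies in the same dyadic interval of length $2^{-J(N)}$ as an earlier point. The conditional density of $Z_i$ is at most $5/4$, so a repeat has conditional probability at most $\frac54N2^{-J(N)}\le5/256$. By the same inequality, there are at most $N/32$ repeats except with probability $e^{-cN}$. For $j\ge J(N)$, choose $\sigma\in\mathcal S_j$ equal to $+1$ at the first point in each occupied interval of length $2^{-j}$. Then $\sigma(Z_i)=1$ unless $i$ is a repeat, which gives part 3.

The sum of these failure probabilities over $N\ge n$ is at most $1/(2n)$ for large $n$.
\end{proof}

\end{document}
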